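\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tm}{\operatorname{tm}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title{Rounds, bits and Byzantine machines\\ in distributed M-estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how much communication distributed M-estimation needs when some machines are Byzantine. There are $m$ machines with $n$ observations each, and a fraction $\alpha\le1/4$ of them may be Byzantine. In each of $T$ rounds, every node machine sends $B$ bits to a normal central processor. We consider convex losses in dimension $p\le m$, with a strongly convex risk, sub-exponential Lipschitz gradients, and observations stored in $O(p\log N)$ bits, where $N=mn$. For $B\ge Cp\log^3N$ and $T\le\log N$, we prove that the minimax error over this class is
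\[
\frac{\rho}{\sqrt n}+\min\Big\{1,\sqrt{\frac pn}\Big\}\,\min\Big\{\rho\sqrt{\frac pB},\sqrt{\frac pn}\Big\}^{T},
\qquad \rho=\alpha+\sqrt{\frac pm},
\]
up to a polylogarithmic factor per round. The lower bound holds for arbitrary protocols, even if the Byzantine machines are fixed in advance and see no data. Two consequences, both up to logarithmic factors, show that Byzantine machines change the number of rounds required. If $\alpha=0$ and $m\ge p^2$, two rounds of $p$ bits reach the optimal rate $\rho/\sqrt n$. If $\alpha$ is a positive constant and $n\ge p$, a fixed number $T$ of rounds reaches it if and only if $\max\{n,B\}\ge p^{1+1/T}$, for any number of machines polynomial in $p$.
\end{abstract}

\noindent{\it Keywords:} Byzantine-robustness; communication complexity; minimax lower bound; distributed M-estimation.

\section{Introduction}\label{sec1}

When a data set is spread over many machines, an estimator is judged by its accuracy, by the number of times the machines must communicate, and by the length of their messages. It must also survive machines that report arbitrary values, the Byzantine failures of \cite{lamport}. Many procedures have been designed to meet these demands together. Much less is known about which combinations can be met at all.

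We study this question for the M-estimation target
\begin{equation}\label{target}
\theta^*=\operatorname*{argmin}_{\theta\in\Theta}F_\mu(\theta),\qquad F_\mu(\theta)=\E f(X,\theta),
\end{equation}
where $\Theta$ is the unit ball of $\mathbb R^p$, the loss $f$ is known, and the law $P$ of $X$ is unknown. Each of the machines $\mathcal I_1,\dots,\mathcal I_m$ holds $n$ independent observations from $P$, and $N=mn$. The machine $\mathcal I_1$ is the central processor and the others are nodes.

A \emph{$(T,B)$-protocol} has $T$ rounds. In each round the central processor sends messages of any length, and every node replies with $B$ bits. Local computation is unrestricted and may be randomized. After the last round the central processor outputs $\hat\theta$. The nodes in an unknown set $\cB\subseteq\{2,\dots,m\}$, with $|\cB|\le\alpha m$ and $\alpha$ known, are Byzantine. Both $\cB$ and the replies of its members may depend on all the data. We want to determine
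\begin{equation}\label{risk}
\cR_T=\sup_f\ \inf_{(T,B)\text{-protocols}}\ \sup_{P,\ \text{attacks}}\ \E\|\hat\theta-\theta^*\|,
\end{equation}
where $(f,P)$ satisfies Assumptions \ref{a1}--\ref{a5} of Section \ref{sec6}.

With many rounds the answer is well understood. \cite{yin} prove the lower bound $\alpha/\sqrt n+\sqrt{p/N}$ and analyze robust gradient descent. \cite{zhu} obtain the optimal dependence on $p$ for gradients with bounded covariance. To save rounds, one can average local estimators \citep{zhang}, add a Newton step \citep{huang}, or solve a surrogate problem built from local data \citep{shamir,jordan}. Robust surrogate methods are given by \cite{tu} and \cite{zhou}.

Our starting point is the Robust One-Step Estimator (ROSE) of \cite{wang}. It uses two rounds, transmits Hessian matrices, and has a version that needs no reliable data on the central processor. Its convergence theory requires $p^2\log^2n=o(n)$ and $m\log n=o(n)$, and its authors ask what happens when $p>n$ or $m\gg n$. Their design also raises more basic questions. Can two rounds remain enough when many machines are Byzantine? Are messages as large as a Hessian necessary? What are the central processor's own data worth?

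The available lower bounds do not answer these questions. The bounds of \cite{duchi} and \cite{braverman} count bits and give no tradeoff with the number of rounds. \cite{arjevani} and \cite{woodworth} bound the number of rounds for restricted classes of algorithms. \cite{arjevani} also prove a one-round bound of order $p^2$ bits for arbitrary algorithms and worst-case local functions, and ask for unrestricted bounds with several rounds. \cite{saleh} find the one-round rate in fixed dimension when an observation can be an arbitrary smooth convex function. For discrete distributions, \cite{cheu} and \cite{acharya} show that privacy or communication constraints amplify the effect of corrupted messages. We know of no tight bound for (\ref{target}) that covers several rounds, arbitrary messages and Byzantine machines together.

\subsection{Our contributions}

Write
\begin{equation}\label{rates}
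\ell=\log N,\quad \rho=\alpha+\sqrt{\frac pm},\quad r_0=\min\Big\{1,\sqrt{\frac pn}\Big\},\quad
\kappa=\min\Big\{\rho\sqrt{\frac pB},\sqrt{\frac pn}\Big\}.
\end{equation}
Throughout the paper we assume, for a large enough constant $C_0$, that
\begin{equation}\label{range}
m\ge\max\{p,C_0\},\quad n\ge2,\quad 0\le\alpha\le1/4,\quad B\ge C_0p\ell^3,\quad 1\le T\le\ell .
\end{equation}
Thus $n$ may be much smaller than $m$ or $p$.

First, we show that $\cR_T$ equals $\rho/\sqrt n+r_0\kappa^T$ up to a power of $\ell$ per round. The first term is the optimal rate under unlimited communication. In the second, $r_0$ is the accuracy of a single machine, and $\kappa$ is the best factor by which one round can improve it. The main work is the lower bound, which places no restriction on what the messages contain.

Second, we show that Byzantine machines create a hierarchy of rounds. Let $m$ and $n$ be polynomial in $p$, and ignore logarithmic factors. If $\alpha=0$ and $m\ge p^2$, two rounds of $p$ bits attain the optimal rate. If $\alpha$ is a positive constant and $n\ge p$, then $T$ rounds attain it exactly when $\max\{n,B\}\ge p^{1+1/T}$. For $n=p$, $m\ge p^2$ and $B\asymp p\ell^8$, a constant fraction of Byzantine machines raises the number of rounds from at most two to the order $\log p/\log\log p$.

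Finally, we address the questions raised by ROSE, for the class in Section \ref{sec6} and up to logarithmic factors. Two rounds of $p+\rho p^{3/2}$ bits give the optimal rate for every $n$, without using the central processor's data. Those data save at most one round, and they save nothing when $n\le B/\rho^2$.

Section \ref{sec2} introduces a robust estimator of the gradient function, and Section \ref{sec3} builds two algorithms on it. Section \ref{sec4} states the main results, and Section \ref{sec5} discusses their limits. The assumptions are listed in Section \ref{sec6}. All proofs are in the Supplementary Material that follows it.

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean or spectral norm, $[n]=\{1,\dots,n\}$, and $a_+=\max\{a,0\}$. The sub-exponential norm is $\|Z\|_{\psi_1}=\inf\{\sigma>0:\E e^{|Z|/\sigma}\le2\}$. The positive constants $C,c,C_0,C_1$ depend only on the constant $\lambda$ in the assumptions, and $C,c$ may change between lines. Fix an $N^{-2}$-net $\cG$ of $\Theta$ with $|\cG|\le(3N^2)^p$, and a $1/2$-net $\cV$ of the unit sphere with $|\cV|\le5^p$. For numbers $z_2,\dots,z_m$, the trimmed mean $\tm\{z_j\}$ is their average after the $\lfloor\alpha m\rfloor$ largest and the $\lfloor\alpha m\rfloor$ smallest are removed.

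\section{The trimmed surrogate gradient}\label{sec2}

\subsection{Motivation}

Suppose that node $j$ reports its local gradient $g_j$ at a point $\theta_j$, which we call its anchor. To find the zero of $\nabla F_\mu$, the central processor also needs the increment $\nabla F_\mu(\theta)-\nabla F_\mu(\theta_j)$. ROSE estimates it with Hessian matrices. The surrogate likelihood of \cite{jordan} estimates it from the central processor's data.

A third possibility is to let each node send $k$ of its observations. The increment computed from them is unbiased, and its noise in any direction is of order $\|\theta-\theta_j\|/\sqrt k$. This is the control variate of \cite{johnson}; pooled subsamples are also used in distributed estimation by \cite{pan}. Robust averaging over the nodes then reduces the noise by a factor of about $\rho$. Since $B$ bits hold about $k=B/p$ observations, we arrive at the factor $\rho\sqrt{p/B}$ in (\ref{rates}).

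We average by trimming in every direction, in the spirit of \cite{lugosi}. The following standard bound is enough for us.

\begin{lemma}\label{trim}
Let $Z_2,\dots,Z_m$ be independent, with common mean $\bar z$ and $\|Z_j-\bar z\|_{\psi_1}\le\sigma$. For $x\ge1$, with probability at least $1-3e^{-x}$, every sequence $(\tilde Z_j)$ obtained by changing at most $\alpha m$ terms satisfies
\[
|\tm\{\tilde Z_j\}-\bar z|\le C\sigma\big(\sqrt{x/m}+x/m+\alpha\log m\big).
\]
\end{lemma}

\subsection{Application to M-estimation}

Each machine splits its data into parts of sizes $n-n'$ and $n'=\lceil n/2\rceil$. Its initial anchor $\theta_j^{(0)}$ minimizes over $\cG$ the norm of the average gradient on the first part. Let $F_j$ be the average loss on the second part. Let $H_j$ be the average loss on the first
\[
k=\min\big\{n',\ \lfloor B/(2\lceil\lambda p\ell\rceil)\rfloor\big\}
\]
observations of the second part.

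For an anchor $\theta_j\in\cG$, let $g_j$ be $\nabla F_j(\theta_j)$ with its entries clipped to $[-N^3,N^3]$ and rounded to multiples of $N^{-3}$. By Assumption \ref{a1} and (\ref{range}), the anchor, the vector $g_j$ and the $k$ observations fit in $B$ bits. Define two surrogate gradients,
\[
G_j^{\rm c}(\theta)=g_j+\nabla F_1(\theta)-\nabla F_1(\theta_j),\qquad
G_j^{\rm r}(\theta)=g_j+\nabla H_j(\theta)-\nabla H_j(\theta_j).
\]
For a Byzantine node they are computed from whatever it sends, with a default value for malformed messages.

\begin{lemma}\label{surr}
Under Assumptions \ref{a1}--\ref{a5} and (\ref{range}), the following statements hold with probability at least $1-1/N$. For every $j$, $\|\theta_j^{(0)}-\theta^*\|\le C\ell r_0$. For all $\theta\in\cG$, all $v\in\cV$ and all attacks,
\begin{equation}\label{surrbound}
\big|\tm\{\langle v,G_j(\theta)\rangle\}-\langle v,\nabla F_\mu(\theta)\rangle\big|
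\le C\ell\Big\{\frac\rho{\sqrt n}+\kappa'\big(\|\theta-\theta^*\|+r\big)\Big\}
\end{equation}
in each of two cases.
\begin{itemize}
\item[(1)] $G_j=G_j^{\rm c}$, $n\ge p$ and $\kappa'=\sqrt{p/n}$. The anchors of the normal nodes are any points of $\cG$ within distance $r$ of $\theta^*$. Here $F_1$ may be replaced by $F_i$ for any normal node $i$.
\item[(2)] $G_j=G_j^{\rm r}$ and $\kappa'=\rho/\sqrt k$. The prescribed anchors are either the $\theta_j^{(0)}$ or one common point of $\cG$, and all lie within distance $r$ of $\theta^*$.
\end{itemize}
\end{lemma}

\section{The algorithms}\label{sec3}

Both algorithms start from the anchors $\theta_j=\theta_j^{(0)}$. At the end of round $t$, the central processor computes
\begin{equation}\label{update}
\hat\theta^{(t)}\in\operatorname*{argmin}_{\theta\in\cG}\ \max_{v\in\cV}\ \tm\{\langle v,G_j(\theta)\rangle\}.
\end{equation}
This point is the common anchor of the next round. The output is $\hat\theta^{(T)}$.

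\begin{algorithm}[Normal central processor]\label{alg1}
In each round, node $j$ sends $\theta_j$ and $g_j$. The central processor applies (\ref{update}) with $G_j=G_j^{\rm c}$.
\end{algorithm}

\begin{algorithm}[Anomalous or missing data on the central processor]\label{alg2}
In each round, node $j$ sends $\theta_j$ and $g_j$. In the first round it also sends the $k$ observations that define $H_j$. The central processor applies (\ref{update}) with $G_j=G_j^{\rm r}$.
\end{algorithm}

\begin{remark}
Algorithm \ref{alg1} is a version of the robust surrogate methods of \cite{tu} and \cite{zhou}. It trims in all directions, and it spends no separate round on the initial estimator. Neither algorithm uses second derivatives.
\end{remark}

\section{Theoretical results}\label{sec4}

\subsection{Minimax rate}

The better of the two algorithms is optimal up to a polylogarithmic factor per round.

\begin{theorem}\label{main}
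For the class defined by Assumptions \ref{a1}--\ref{a5}, and under (\ref{range}),
\begin{equation}\label{mainbound}
c\,\frac{\rho}{\sqrt n}+r_0\Big(\frac{c\,\kappa}{\ell^6}\Big)^T\ \le\ \cR_T\ \le\ C\ell\,\frac\rho{\sqrt n}+r_0\big(C\ell^3\kappa\big)^T .
\end{equation}
The upper bound is attained by Algorithm \ref{alg1} if $n>B/\rho^2$, and by Algorithm \ref{alg2} otherwise. The lower bound remains true if $\cB$ must be fixed before the data are drawn, and each Byzantine node may use only $P$, its own part of the protocol and the messages it receives.
\end{theorem}

\begin{remark}
The hard instance encodes $\theta^*$ by keys $u_0,\dots,u_T$, which locate it at successively finer scales. The information about $u_t$ can be read from an observation only with the key $u_{t-1}$. One machine has too few observations to learn that key. We prove that, without it, a $B$-bit message is essentially no more informative about $u_t$ than $O(TB/p)$ raw observations. The information in so few observations is either lost in the noise or can be cancelled by the Byzantine nodes. Hence each round reveals at most one key.

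The chain of keys is a statistical form of pointer chasing \citep{nisan}, and hiding a minimizer at nested scales goes back to \cite{nemirovski}. The reduction of messages to raw observations adapts presampling \citep{unruh,coretti} and the density-restoring partitions of \cite{goos}.
\end{remark}

Let $\cR'_T$ be the risk (\ref{risk}) when the central processor follows the protocol but has no usable data.

\begin{theorem}\label{nodata}
Under the conditions of Theorem \ref{main},
\[
\cR_T\le\cR'_T\le C\ell\frac\rho{\sqrt n}+r_0\Big(C\ell^3\rho\sqrt{\frac pB}\Big)^T
\quad\text{and}\quad
\cR'_{T+1}\le C\ell\frac\rho{\sqrt n}+r_0(C\ell^3\kappa)^T.
\]
In particular, $\cR'_T$ satisfies (\ref{mainbound}) when $n\le B/\rho^2$.
\end{theorem}

\subsection{Rounds and message lengths}

In this subsection $p\to\infty$ and $\log N=O(\log p)$, and the conditions of Theorem \ref{main} hold.

\begin{corollary}\label{cor1}
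Fix $T$, and put
\[
n_T=p\,(p/\rho^2)^{1/T},\qquad B_T=p\,\big(\min\{n,p\}\,\rho^{2T-2}\big)^{1/T}.
\]
Then $\cR_T\le\ell^{O(1)}\rho/\sqrt n$ if and only if $\max\{n/n_T,\,B/B_T\}\ge\ell^{-O(1)}$. If $B/B_T\ge\ell^{-O(1)}$, the same bound holds for $\cR'_T$.
\end{corollary}

When $n\ge p$, the thresholds have the following orders.
\begin{center}
\renewcommand\arraystretch{1.3}
\begin{tabular}{lcccc}
\hline
 & $B_1$ & $B_2$ & $B_T$ & $n_T$\\
\hline
$\alpha\le\sqrt{p/m}$ & $p^2$ & $p^2/\sqrt m$ & $p^2/m^{1-1/T}$ & $p\,m^{1/T}$\\
$\alpha$ a positive constant & $p^2$ & $p^{3/2}$ & $p^{1+1/T}$ & $p^{1+1/T}$\\
\hline
\end{tabular}
\end{center}
In the first row, adding machines shortens the messages whenever $T\ge2$. In the second row it does not. The next corollary expresses this difference as a number of rounds.

\begin{corollary}\label{cor2}
Let $n=p$, $m\ge p^2$ and $B=\lceil p\ell^8\rceil$.
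\begin{itemize}
\item[(1)] If $\alpha=0$, then $\cR_2\le C\ell\sqrt{p/N}$.
\item[(2)] If $\alpha\in(0,1/4]$ is fixed, the least $T$ for which $\cR_T\le\ell^2/\sqrt n$ is of order $\log p/\log\log p$.
\end{itemize}
\end{corollary}

\begin{remark}
The accuracy demanded in (2) is weaker than that achieved in (1). Thus Byzantine machines have two separate costs: they raise the best achievable error, and they increase the number of rounds needed to reach even that larger error.
\end{remark}

\section{Discussions}\label{sec5}

We have determined the tradeoff between accuracy, rounds, message length and Byzantine fraction, up to logarithmic factors, for losses with Lipschitz gradients. Several restrictions should be kept in mind.

First, the lower bound is a worst case over losses. The hard loss is convex and twice differentiable, but it is specially constructed and we do not bound the Lipschitz constant of its Hessian. Smoother classes, or particular losses such as least squares, may allow faster protocols. Our assumptions and those of \cite{wang} are not nested, and we prove no analogue of their asymptotic normality.

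Second, the algorithms show what communication permits. They search over nets of exponential size, and Algorithm \ref{alg2} discloses some observations. We do not address computational efficiency or privacy.

Third, when $n>B/\rho^2$ and the central processor has no data, our bounds leave a gap of at most one round. The case $m<p$ and losses with discontinuous gradients are also not covered.

\section{Assumptions}\label{sec6}

Fix a constant $\lambda\ge\lambda_0$, where $\lambda_0$ is a sufficiently large absolute constant. Below, $v$ ranges over unit vectors and $\theta,\theta'$ over $\Theta$.

\begin{assumption}[Length of an observation]\label{a1}
The sample space $\cX$ is finite, and $\log_2|\cX|\le\lambda p\ell$.
\end{assumption}
\begin{assumption}[Convexity]\label{a2}
For every $x\in\cX$, the function $f(x,\cdot)$ is convex and differentiable.
\end{assumption}
\begin{assumption}[Strongly convex risk]\label{a3}
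$\nabla F_\mu(\theta^*)=0$, and
$\langle\nabla F_\mu(\theta)-\nabla F_\mu(\theta'),\theta-\theta'\rangle\ge\lambda^{-1}\|\theta-\theta'\|^2$.
\end{assumption}
\begin{assumption}[Sub-exponential gradient]\label{a4}
$\|\langle v,\nabla f(X,\theta^*)\rangle\|_{\psi_1}\le\lambda$.
\end{assumption}
\begin{assumption}[Sub-exponential Lipschitz condition]\label{a5}
$\|\langle v,\nabla f(X,\theta)-\nabla f(X,\theta')\rangle\|_{\psi_1}\le\lambda\|\theta-\theta'\|$.
\end{assumption}

\begin{remark}
Assumption \ref{a1} holds when an observation consists of $O(p)$ numbers with $O(\log N)$ digits each. Assumptions \ref{a4} and \ref{a5} hold for a loss $g(y,\langle z,\theta\rangle)$ if $\partial_2g$ is Lipschitz in its second argument, and both $z$ and $\partial_2g(y,\langle z,\theta^*\rangle)$ are sub-Gaussian. Examples are the least squares, logistic and Huber losses. Assumption \ref{a2} is not used for the upper bounds.
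\end{remark}

\appendix
\section*{Supplementary Material}

\section{Proofs of the upper bounds}

We use Bernstein's inequality \citep[Section 2.8]{vershynin}. An average of $k$ independent centered variables with $\psi_1$-norm at most $\sigma$ exceeds $C\sigma(\sqrt{x/k}+x/k)$ in absolute value with probability at most $2e^{-x}$. In particular, its $\psi_1$-norm is at most $C\sigma/\sqrt k$.

\begin{proof}[Proof of Lemma \ref{trim}]
Assume $\bar z=0$ and put $a=\lfloor\alpha m\rfloor$. The order statistics satisfy $Z_{(i-a)}\le\tilde Z_{(i)}\le Z_{(i+a)}$ for every retained index $i$. Hence
\[
(m-1-2a)\,|\tm\{\tilde Z_j\}|\le\Big|\sum_jZ_j\Big|+\max_{|J|=2a}\sum_{j\in J}|Z_j|.
\]
The first term is at most $C\sigma(\sqrt{mx}+x)$ with probability at least $1-2e^{-x}$. For a fixed $J$, we have $\PP(\sum_{j\in J}|Z_j|>\sigma y)\le2^{2a}e^{-y}$. Take $y=x+2a\log(2m)$, sum over $J$, and use $m-1-2a\ge m/4$.
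\end{proof}

\begin{proof}[Proof of Lemma \ref{surr}]
Each union bound below is over the machines, the net $\cV$, and at most two points of $\cG\cup\{\theta^*\}$. There are at most $e^{Cp\ell}$ cases, so we take $x$ to be a large multiple of $p\ell$. Since $p\le m$, the bound in Lemma \ref{trim} is then at most $C\sigma\ell\rho$.

By Assumptions \ref{a4} and \ref{a5}, $\|\langle v,\nabla f(X,\theta)\rangle\|_{\psi_1}\le3\lambda$ on $\Theta$, and $\nabla F_\mu$ is $C$-Lipschitz. Hence on $\cG$ the average gradients of both parts of every machine are within $C(\sqrt{p\ell/n}+p\ell/n)$ of $\nabla F_\mu$. Let $\theta^\circ$ be the point of $\cG$ nearest to $\theta^*$, so that $\|\nabla F_\mu(\theta^\circ)\|\le CN^{-2}$. Comparing $\theta_j^{(0)}$ with $\theta^\circ$ and using Assumption \ref{a3} gives $\|\theta_j^{(0)}-\theta^*\|\le C\ell\sqrt{p/n}$ if $n\ge p$. If $n<p$, the distance is at most $2=2r_0$. On the same event no $g_j$ is clipped. Rounding changes $g_j$ by at most $N^{-2}\le\rho/\sqrt n$, and $\tm$ is $1$-Lipschitz for the maximum norm, so we may ignore rounding.

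(1) Put $\Delta_j=\nabla F_j-\nabla F_\mu$. Bernstein's inequality gives
\[
\|\Delta_j(\theta)-\Delta_j(\theta')\|\le C\ell\sqrt{p/n}\,\|\theta-\theta'\|
\]
for all $j$ and all $\theta,\theta'\in\cG\cup\{\theta^*\}$. For a normal node,
\[
G_j^{\rm c}(\theta)-\nabla F_\mu(\theta)=\Delta_j(\theta^*)+\{\Delta_j(\theta_j)-\Delta_j(\theta^*)\}+\{\Delta_1(\theta)-\Delta_1(\theta_j)\}.
\]
The two braces have total norm at most $C\ell\sqrt{p/n}\,(\|\theta-\theta^*\|+2r)$, also with $\Delta_i$ in place of $\Delta_1$. Apply Lemma \ref{trim} to $\langle v,\Delta_j(\theta^*)\rangle$ with $\sigma=C/\sqrt n$.

(2) Condition on the first parts of the data. Fix $\theta$, $v$, and one of the $|\cG|+1$ allowed families of anchors. The uncorrupted variables $\langle v,G_j^{\rm r}(\theta)\rangle$ are independent, with mean $\langle v,\nabla F_\mu(\theta)\rangle$. Their centered $\psi_1$-norms are at most $C\{n^{-1/2}+k^{-1/2}(\|\theta-\theta^*\|+r)\}$. Apply Lemma \ref{trim} and the union bound.
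\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{main}, and of Theorem \ref{nodata}]
We work on the event of Lemma \ref{surr}. Its complement adds at most $2/N$ to the risk. By Assumption \ref{a3},
$\max_{v\in\cV}\langle v,\nabla F_\mu(\theta)\rangle\ge\|\theta-\theta^*\|/(2\lambda)$.
Compare the objective in (\ref{update}) at $\hat\theta^{(t)}$ and at $\theta^\circ$. If the anchors are within $r$ of $\theta^*$, then (\ref{surrbound}) gives
\begin{equation}\label{step}
\|\hat\theta^{(t)}-\theta^*\|\le C_1\ell\rho/\sqrt n+C_1\ell\kappa'\big(\|\hat\theta^{(t)}-\theta^*\|+r\big).
\end{equation}
If $C_1\ell\kappa'\le1/4$, iterating from $r=C\ell r_0$ yields
\begin{equation}\label{iter}
\|\hat\theta^{(T)}-\theta^*\|\le4C_1\ell\rho/\sqrt n+C\ell r_0(2C_1\ell\kappa')^T.
\end{equation}

Consider Algorithm \ref{alg2}. If $k<n'$, then $\kappa'\le C\ell^{1/2}\rho\sqrt{p/B}$. So $C_1\ell\kappa'\le1/4$ by (\ref{range}), and (\ref{iter}) applies. If $k=n'$, bound both distances on the right of (\ref{step}) by $2$ to obtain the error $C\ell\rho/\sqrt n$. This proves the first upper bound in Theorem \ref{nodata}, and that of Theorem \ref{main} for $n\le B/\rho^2$.

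If $n>B/\rho^2$, then $\kappa=\sqrt{p/n}\le2(C_0\ell^3)^{-1/2}$. So $n\ge p$, and (\ref{iter}) applies to Algorithm \ref{alg1} with $\kappa'=\kappa$.

It remains to bound $\cR'_{T+1}$ when $n>B/\rho^2$. Let the central processor forward all replies to all nodes. Node $i$ computes (\ref{update}) with $F_i$ in place of $F_1$, and uses the result as its own next anchor. Case (1) of Lemma \ref{surr} allows unequal anchors. Hence the point that each normal node computes from the replies of round $T$ satisfies (\ref{iter}). The nodes send these points in round $T+1$. The central processor outputs the center of a smallest ball containing more than half of them. This ball contains a normal point, and its radius is at most the right side of (\ref{iter}), so the error at most doubles. The inequality $\cR_T\le\cR_T'$ is immediate.
\end{proof}

\section{Proof of the lower bound}

\subsection{The first term and the choice of parameters}\label{B1}

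The bound $\cR_T\ge c\rho/\sqrt n$ is essentially known \citep{chen,yin}, and we recall the argument. Take $f(x,\theta)=\|\theta-x\|^2/2$ and product laws on $\{\pm1\}^p$. Assouad's lemma \citep{tsybakov} gives $\cR_T\ge c\sqrt{p/N}$, which suffices if $\alpha\le\sqrt{p/m}$.

Otherwise $\alpha m\ge\sqrt m$. Make each node Byzantine independently with probability $\alpha/2$, so that
\begin{equation}\label{sizeB}
\PP(|\cB|>\alpha m)\le e^{-\alpha m/6}\le1/8 .
\end{equation}
Let $P_\pm$ have mean $(\pm c\alpha/\sqrt n,0,\dots,0)$. For small $c$, the laws $P_+^n$ and $P_-^n$ are within $\alpha/2$ in total variation. So there are laws $Q_\pm$ for which the two mixtures $(1-\alpha/2)P_\pm^n+(\alpha/2)Q_\pm$ coincide. The Byzantine nodes follow the protocol with data drawn from $Q_\pm$. Only the central processor's data then distinguish the two cases, so any test errs with average probability at least $7/16$. By (\ref{sizeB}) and averaging, some fixed admissible $\cB$ gives error probability at least $5/16$. This proves the first term.

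For the second term, let $\varepsilon>0$ be a small absolute constant, and let $c_0>0$ be small in terms of $\varepsilon$. If $B>c_0p^2/\ell^3$, then $r_0\kappa\le c_0^{-1/2}\ell^{3/2}\rho/\sqrt n$. Since $\kappa\le1$, the second term of the lower bound is then dominated by the first. We therefore assume $B\le c_0p^2/\ell^3$, which with (\ref{range}) gives $p\ge\ell^6/c_0$. We also assume that $p$ is odd; otherwise use $p-1$ coordinates and add $\theta_p^2$ to the loss. Put
\[
d=\lfloor p/10\rfloor,\qquad q=\lfloor d/(40\ell)\rfloor,\qquad R=\lceil3TB/d\rceil+3,\qquad\tau=6\sqrt{R\ell},
\]
and define
\[
b_0=\varepsilon\min\Big\{1,\sqrt{\frac qn}\Big\},\quad
b=\varepsilon\min\Big\{\sqrt{\frac q{nT}},\,b_*\Big\},\quad
b_*=\begin{cases}\sqrt{q/(mRT)},&\alpha\le\sqrt{p/m},\\ \alpha/(T^2\tau),&\alpha>\sqrt{p/m}.\end{cases}
\]
Let $b'=2b/(1+b^2)$ and $V=n(b_0^2+4Tb^2)$. Then $b_0,b,b'\le2\varepsilon$. Since $R\le C\ell B/p$, we have
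\begin{gather}
R\ell\le\varepsilon q,\qquad V\le\varepsilon q,\qquad N^{2q}\le2^{d/13},\qquad q\ge\ell^5,\label{par1}\\
b_0\ge c\,r_0\ell^{-1/2},\qquad b\ge c\,\kappa\ell^{-3}.\label{par2}
\end{gather}
In particular, fixed powers of $N$, $(n+1)^R$, $2^{R(T+1)}$ and $e^V$ are all $e^{O(\varepsilon q)}$. We take $\varepsilon$ so small that each such factor below is at most $2^{q/100}$.

\subsection{The distributions and the loss}

Choose unit vectors $e(u)\in\{\pm p^{-1/2}\}^p$, for $u\in\{0,1\}^d$, at pairwise distance at least $1$. A greedy choice works, because a Hamming ball of radius $p/4$ contains at most a fraction $e^{-p/8}\le2^{-d}$ of the cube. For $y\in\{\pm1\}^p$ we have $\langle e(u),y\rangle\neq0$, as $p$ is odd.

\begin{lemma}\label{table}
There is a function $\chi:\{0,1\}^d\times\{0,1\}^d\to\{\pm1\}$ with the following property. For every nonempty set $\mathcal W\subseteq\{0,1\}^d$ with $|\mathcal W|\le2q$, and every list $\mathcal Y$ of at most $2q$ points of $\{\pm1\}^p$,
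\[
\Big|2^{-d}\sum_u\prod_{w\in\mathcal W}\chi(u,w)\prod_{y\in\mathcal Y}\sgn\langle e(u),y\rangle\Big|\le2^{-d/3}.
\]
\end{lemma}

\begin{proof}
Choose the values of $\chi$ as independent fair signs. For fixed $(\mathcal W,\mathcal Y)$ the $2^d$ summands are independent fair signs. By Hoeffding's inequality, the bound fails with probability at most $2\exp(-2^{d/3}/2)$. There are at most $e^{p^2}$ pairs $(\mathcal W,\mathcal Y)$, and $p$ is large.
\end{proof}

An observation is $x=(w_s,y_s)_{s=0}^T$, with $w_s\in\{0,1\}^d$ and $y_s\in\{\pm1\}^p$. We call $s$ the level. An observation has $D=(T+1)(d+p)\le3p\ell$ bits. Let $Q$ denote the uniform law on $\cX$ or on a power of $\cX$. For keys $u=(u_0,\dots,u_T)$ in $\{0,1\}^d$, define
\[
\xi_s(x)=\chi(u_{s-1},w_s)\,\sgn\langle e(u_s),y_s\rangle .
\]
Here and in (\ref{loss}), the factor $\chi$ is read as $1$ at level $0$. For fixed $u$, the variables $\xi_0,\dots,\xi_T$ are independent fair signs under $Q$. The true law $P_u$ has density
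\[
\prod_{s=0}^T(1+\beta_s\xi_s),\qquad(\beta_0,\beta_1,\dots,\beta_T)=(b_0,b,\dots,b),
\]
with respect to $Q$. We call $\beta_s$ the bias at level $s$.

\begin{lemma}\label{geom}
There is a loss $f$ such that $(f,P_u)$ satisfies Assumptions \ref{a1}--\ref{a5} for every $u$, and the minimizers for distinct $u$ are at distance at least $r_0(c\kappa/\ell^6)^T$.
\end{lemma}

\begin{proof}
Let $\varphi(z,y)=(1-\|z\|^2)_+^3\sin\langle y,z\rangle$. It is odd in $y$, and $\nabla\varphi(0,y)=y$. For unit vectors $v,v'$, its derivatives in $z$ satisfy
\begin{equation}\label{phibound}
|\langle v,\nabla\varphi\rangle|\le C(1+|\langle y,v\rangle|),\qquad
|v^\top\nabla^2\varphi\,v'|\le C(1+|\langle y,v\rangle|)(1+|\langle y,v'\rangle|).
\end{equation}
Let $c_1$ be a small absolute constant, and put
\[
\eta=c_1/(T+1),\qquad a_0=1,\qquad\delta_s=\eta\beta_sa_s,\qquad a_{s+1}=\delta_s/20.
\]
We will attach a point $\theta_\nu$ to each string of keys $\nu=(\nu_0,\dots,\nu_{s-1})$, with $\theta_\emptyset=0$. Distinct strings of length $s$ will get points at distance at least $5a_s$. The loss is
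\begin{equation}\label{loss}
f(x,\theta)=\frac1{T+1}\sum_{s=0}^T\Big\{\frac{\|\theta\|^2+\langle y_s,\theta\rangle^2}2
-c_1a_s^2\sum_{|\nu|=s}\chi(\nu_{s-1},w_s)\,\varphi\Big(\frac{\theta-\theta_\nu}{a_s},y_s\Big)\Big\}.
\end{equation}
By the separation, the terms of each inner sum have disjoint supports. Both $\xi_s$ and $\varphi$ are odd in $y_s$. Hence the risk under $P_u$ is $\|\theta\|^2-\sum_s\Phi_s(\theta)$, where
\[
\Phi_s(\theta)=\eta\beta_sa_s^2\sum_{|\nu|=s}\E_Q\big[\chi(\nu_{s-1},w_s)\chi(u_{s-1},w_s)\big]\,
\E_Q\Big[\sgn\langle e(u_s),y_s\rangle\,\varphi\Big(\frac{\theta-\theta_\nu}{a_s},y_s\Big)\Big].
\]

We construct the points by induction. Suppose they are defined and separated for lengths up to $s$. The function $F^{[s]}=\|\theta\|^2-\sum_{s'\le s}\Phi_{s'}$ is then defined, and it depends only on $u_0,\dots,u_s$. By (\ref{phibound}), $\|\nabla^2F^{[s]}-2I_p\|\le Cc_1\le1/10$ everywhere. Let $\theta_{(u_0,\dots,u_s)}$ be its minimizer over $\mathbb R^p$.

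Put $\nu=(u_0,\dots,u_{s-1})$ and $F^{[-1]}=\|\theta\|^2$. Since $\nabla F^{[s-1]}(\theta_\nu)=0$,
\[
\nabla F^{[s]}(\theta_\nu)=-\delta_s\E_Q\big[y_s\sgn\langle e(u_s),y_s\rangle\big]=-\delta_s\omega\,e(u_s),
\qquad\omega=\E_Q|\langle e(u_s),y_s\rangle|.
\]
The number $\omega$ does not depend on $u_s$, and $3^{-1/2}\le\omega\le1$ by H\"older's inequality. Integrating the Hessian between the two minimizers gives
\[
\big\|\theta_{(\nu,u_s)}-\theta_\nu-\tfrac12\delta_s\omega\,e(u_s)\big\|\le\delta_s\omega/38.
\]
So every extension of $\nu$ lies within $\delta_s\le a_s$ of $\theta_\nu$. Two extensions of the same $\nu$ are at distance at least $(\frac12-\frac1{19})\omega\delta_s\ge\delta_s/4=5a_{s+1}$. Extensions of different strings are at distance at least $3a_s\ge5a_{s+1}$. This completes the induction.

The minimizer under $P_u$ is $\theta_u$, and $\|\theta_u\|\le\sum_s\delta_s<1$. Assumption \ref{a3} follows from the Hessian bound. By (\ref{phibound}), each brace in (\ref{loss}) is convex if $c_1$ is small. The law of $y_s$ has density at most $2$ with respect to the uniform law, so $y_s$ is sub-Gaussian with an absolute constant. Products of two sub-Gaussian variables are sub-exponential, so (\ref{phibound}) gives Assumptions \ref{a4} and \ref{a5}. Finally, distinct minimizers are at distance at least $\delta_T/4=\eta b_0(\eta b/20)^T/4$. By (\ref{par2}), this is at least $cr_0\ell^{-3/2}(c\kappa\ell^{-4})^T$.
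\end{proof}

From now on $u$ is uniform. Fix a protocol for this loss, and let $\hat u$ index the minimizer nearest to $\hat\theta$. By Lemma \ref{geom}, it suffices to find an attack under which $\hat u_T\neq u_T$ with probability at least $1/2$. We condition on the random coins of the protocol, and so treat it as deterministic.

\subsection{Replacing messages by observations}

For the analysis only, we attach two objects to a node with data $x=(x_1,\dots,x_n)$. They are a set $A\subseteq\cX^n$ containing $x$, and a set $I\subseteq[n]$ of \emph{revealed} indices, such that $x_i$ is constant on $A$ for $i\in I$. Write $w_{s,i}$ for the component $w_s$ of $x_i$.

Start with $A_0=\cX^n$ and $I_0=\emptyset$. In round $t$, first restrict $A$ to the data sets that give the same reply to the messages received. Then repeat the following step while some triple $(s,i,w)$, with $s\ge1$ and $i\notin I$, has $Q(w_{s,i}=w\mid A)>2^{-d/2}$. Take the first such triple, and ask whether $w_{s,i}=w$.
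\begin{itemize}
\item If the answer is no, delete from $A$ all data sets with $w_{s,i}=w$.
\item If it is yes, add $i$ to $I$, and restrict $A$ to the data sets with the actual value of $x_i$.
\end{itemize}
Each step shrinks $A$ or enlarges $I$, so the procedure stops. We call the result the \emph{cell} $A_t$, with revealed set $I_t$. By construction,
\begin{equation}\label{light}
Q(w_{s,i}=w\mid A_t)\le2^{-d/2}\qquad\text{for all }s\ge1,\ i\notin I_t\text{ and }w.
\end{equation}
The possible cells $A_t$ partition $A_{t-1}$, and we call them its children. This partition is determined by the node's past and the messages it has received. Its definition does not involve $u$.

For $1\le t\le T$ and $\gamma\in\{0,b,b'\}$, let $\beta^{t,\gamma}$ have the true biases at levels $s<t$ and bias $\gamma$ at levels $s\ge t$. For $J\subseteq[n]$, put
\[
L^{t,\gamma}_J=\prod_{i\in J}\prod_{s=0}^T\big(1+\beta_s^{t,\gamma}\xi_s(x_i)\big).
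\]
Let $\mathsf P^{t,\gamma}$ be the law on $\cX^n$ with density $L^{t,\gamma}_{[n]}$. For every $t$, the law $\mathsf P^{t,b}$ is the true law $\mathsf P=P_u^n$. For a cell $A$ with revealed set $I$,
\begin{equation}\label{factor}
\mathsf P^{t,\gamma}(A)=Q(A)\,L_I^{t,\gamma}\,\Omega^{t,\gamma}(A),\qquad
\Omega^{t,\gamma}(A)=\E_Q\big[L^{t,\gamma}_{[n]\setminus I}\mid A\big].
\end{equation}
Given $u$, call $A$ \emph{$t$-good} if $|I|\le R$ and
\[
\big|\Omega^{t',\gamma}(A)/\Omega^{t,0}(A)-1\big|\le N^{-3}\qquad\text{for all }t\le t'\le T,\ \gamma\in\{0,b,b'\}.
\]
Otherwise call it $t$-bad. On a $t$-good cell, the levels $s\ge t$ affect the likelihood almost only through the revealed observations.

We will expand the densities. For a set $M$ of pairs $(s,i)$, let $\xi_M=\prod_{(s,i)\in M}\xi_s(x_i)$, and let $\beta_M$ be the product of the corresponding biases. For fixed $u$, the $\xi_M$ are orthonormal under $Q$. With up to $2n$ observations, there are at most $N^{2q}$ sets with $|M|\le q$. For any of our bias vectors,
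\begin{equation}\label{tail}
\Big(\sum_{|M|>q}\beta_M^2\Big)^{1/2}\le2^{-q}\Big(\sum_M4^{|M|}\beta_M^2\Big)^{1/2}\le2^{-q}e^{4V}.
\end{equation}

An \emph{environment} is a deterministic rule that gives the messages to a node as functions of its earlier replies.

\begin{lemma}\label{cell}
Fix $t$, an environment, and $u_0,\dots,u_{t-2}$. Let $x$ have law $Q$, and let $u_{t-1},\dots,u_T$ be uniform and independent of $x$. Then $A_t$ is $t$-bad with probability at most $2^{-q/5}$.
\end{lemma}

\begin{proof}
\emph{Step 1: few observations are revealed.} Each answer ``no'' multiplies $Q(A)$ by at most $1-2^{-d/2}$, and $Q(A)\ge2^{-nD}$. So there are at most $nD2^{d/2}$ such answers. A cell with $|I_t|=r$ can be reconstructed from the $t$ replies together with two items for each answer ``yes'': the number of earlier answers ``no'', and the other $D-d$ bits of the revealed observation. Each such cell has measure at most $2^{-Dr}$. Therefore
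\[
Q(|I_t|=r)\le2^{TB}\big(2nD2^{d/2}\cdot2^{D-d}\cdot2^{-D}\big)^r\le2^{TB-dr/3},
\]
and $Q(|I_t|>R)\le2^{-d}$.

\emph{Step 2: the other observations have little effect.} Fix $t'\ge t$ and $\gamma$. The vectors $\beta^{t',\gamma}$ and $\beta^{t,0}$ agree below level $t$. Hence
\[
\Omega^{t',\gamma}(A_t)-\Omega^{t,0}(A_t)=\sum_M\beta^{t',\gamma}_M\,\E_Q[\xi_M\mid A_t],
\]
where $M$ runs over the sets that use only unrevealed indices and contain a pair of level at least $t$.

For each fixed value of $I_t$, the sum of $\beta^{t',\gamma}_M\xi_M$ over these sets with $|M|>q$ has $L^1(Q)$-norm at most $2^{-q}e^{4V}$, by (\ref{tail}). There are at most $(n+1)^R$ values with $|I_t|\le R$. On that event, these terms therefore contribute at most $(n+1)^R2^{-q}e^{4V}$ in expected absolute value.

Now let $|M|\le q$, and choose $(s,i_0)\in M$ with $s\ge t$. Let $\mathcal D$ be the event that $w_{s,1},\dots,w_{s,n}$ are distinct, so that $Q(\mathcal D^c)\le n^22^{-d}$. Draw $x,x'$ independently from $Q(\cdot\mid A_t)$. Then
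\[
\E_u\big(\E_Q[\xi_M1_{\mathcal D}\mid A_t]\big)^2=\E_{x,x'}\Big[1_{\mathcal D}(x)1_{\mathcal D}(x')\,\E_u\,\xi_M(x)\xi_M(x')\Big].
\]
By (\ref{light}), $w_{s,i_0}$ equals one of $w'_{s,1},\dots,w'_{s,n}$ with probability at most $n2^{-d/2}$. If it does not, and $x\in\mathcal D$, then the factor $\chi(u_{s-1},w_{s,i_0})$ occurs exactly once in $\xi_M(x)\xi_M(x')$. The only factors that involve $u_{s-1}$ are at most $2q$ values of $\chi$ from level $s$, and at most $2q$ signs from level $s-1$. The key $u_{s-1}$ is uniform, since $s\ge t$. So Lemma \ref{table} bounds the average over this key by $2^{-d/3}$. The terms with $|M|\le q$ thus contribute at most
\[
N^{2q}\big\{n^22^{-d}+(n2^{-d/2}+2^{-d/3})^{1/2}\big\}\le2^{-q}.
\]
Combining the two parts,
\begin{equation}\label{diff}
\E\big[\,|\Omega^{t',\gamma}(A_t)-\Omega^{t,0}(A_t)|\,;\,|I_t|\le R\big]\le2^{-3q/4}.
\end{equation}

\emph{Step 3: the denominator is not small.} If $|I_t|\le R$, Jensen's inequality gives
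\[
1/\Omega^{t,0}(A_t)\le2^{R(T+1)}\,\E_Q\big[1/L^{t,0}_{[n]}\mid A_t\big].
\]
Also $\E_Q[1/L^{t,0}_{[n]}]=\prod_{s<t}(1-\beta_s^2)^{-n}\le e^{2V}$. So the event $\{|I_t|\le R,\ \Omega^{t,0}(A_t)<2^{-q/4}\}$ has probability at most $e^{O(\varepsilon q)}2^{-q/4}$. Apply Markov's inequality to (\ref{diff}) at the level $N^{-3}2^{-q/4}$, for each of the at most $3T$ pairs $(t',\gamma)$. The total probability of a bad cell is at most
\[
2^{-d}+e^{O(\varepsilon q)}2^{-q/4}+3TN^32^{-q/2}\le2^{-q/5}.\qedhere
\]
\end{proof}

\subsection{A process that reveals one key per round}

For a cell $A$ and a child $A'$ in round $t$, let
\[
K_t^\gamma(A'\mid A)=\mathsf P^{t,\gamma}(A')/\mathsf P^{t,\gamma}(A).
\]
Define a law $\PP^\gamma$, with expectation $\E^\gamma$, as follows. Draw $u$ uniformly, and draw the central processor's data $X^{\rm c}$ from the true law $\mathsf P$. The central processor follows the protocol. In round $t$, the nodes independently move to children of their cells according to $K_t^\gamma$, and send the corresponding replies.

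A node's \emph{history} is its sequence of cells $h=(A_1,\dots,A_t)$. Its weight, for the messages it has received, is
\[
W^\gamma(h)=\prod_{t'\le t}K^\gamma_{t'}(A_{t'}\mid A_{t'-1}).
\]
Given $(u,X^{\rm c})$, the histories $h_2,\dots,h_m$ have probability $\prod_jW^\gamma(h_j)$. We have $W^b(h)=\mathsf P(A_t)$, and the data that produce given histories form the product of the final cells. So $\PP^b$ describes the real protocol without Byzantine nodes.

The kernel $K^0_t$ depends on $u$ only through $u_0,\dots,u_{t-1}$. If $X^{\rm c}$ were drawn from $Q$ in the definition of $\PP^0$, the output would therefore be independent of $u_T$. The density of $X^{\rm c}$ has second moment at most $e^V$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{ideal}
\PP^0(\hat u_T=u_T)\le e^{V/2}2^{-d/2}.
\end{equation}
It remains to compare the real protocol with $\PP^0$.

Call a history \emph{good} if each of its cells $A_{t'}$ is $t'$-good. All the $\Omega^{t,\gamma}(A_0)$ equal $1$. So along a good history, (\ref{factor}) gives
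\begin{align}
\frac{K_t^\gamma(A_t\mid A_{t-1})}{K_t^0(A_t\mid A_{t-1})}&=\big(1+O(N^{-3})\big)\prod_{i\in I_t\setminus I_{t-1}}\ \prod_{s\ge t}\big(1+\gamma\xi_s(x_i)\big),\label{ratio}\\
\frac{\mathsf P(A_{t-1})}{\mathsf P^{t,0}(A_{t-1})}&=\big(1+O(N^{-3})\big)\prod_{i\in I_{t-1}}\ \prod_{s\ge t}\big(1+b\xi_s(x_i)\big).\label{ratio2}
\end{align}
The second formula needs goodness only through round $t-1$. We also use the identity
\begin{equation}\label{square}
(1+b\xi)^2=(1+b^2)(1+b'\xi),\qquad\xi\in\{\pm1\}.
\end{equation}

To study one node, we use an auxiliary experiment $\mathcal E(j,t,\gamma)$. It is the same as the first $t$ rounds of $\PP^0$, except that node $j$ holds data $x$ from $\mathsf P^{t,\gamma}$ and follows the protocol. The weight of its history is then $\mathsf P^{t,\gamma}(A_t)$.

In the \emph{null version} of this experiment, $x$ and $X^{\rm c}$ are drawn from $Q$. The experiment has density $\mathcal L=L^{t,\gamma}_{[n]}(x)L^{t,b}_{[n]}(X^{\rm c})$ with respect to its null version, and $\E_Q\mathcal L^2\le e^{2V}$. The messages to node $j$ depend on the other nodes only through rounds $1,\dots,t-1$, whose kernels involve only $u_0,\dots,u_{t-2}$. In the null version, condition on these keys, on $X^{\rm c}$, and on the random numbers that drive the other nodes. Node $j$ then faces a fixed environment, and $u_{t-1},\dots,u_T$ are uniform and independent of $x$. So Lemma \ref{cell} applies.

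\begin{lemma}\label{rare}
For every node, every $t$ and $\gamma\in\{0,b\}$,
\[
\E^0\big[1\{\text{the history through round }t-1\text{ is good}\}\,K_t^\gamma(t\text{-bad}\mid A_{t-1})\big]\le2^{-q/12}.
\]
\end{lemma}

\begin{proof}
Let $h$ be a good history through round $t-1$. Each factor $1+b\xi$ lies in $[1/2,2]$. By (\ref{ratio}) and (\ref{ratio2}),
\[
W^0(h)\le2^{RT+1}\,\mathsf P(A_{t-1})\le4^{RT+1}\,\mathsf P^{t,\gamma}(A_{t-1}).
\]
Thus $W^0(h)K_t^\gamma(A_t\mid A_{t-1})\le e^{O(\varepsilon q)}\mathsf P^{t,\gamma}(A_t)$. The expectation is therefore at most $e^{O(\varepsilon q)}$ times the probability of a $t$-bad cell in $\mathcal E(j,t,\gamma)$. By the Cauchy--Schwarz inequality and Lemma \ref{cell}, that probability is at most $e^V2^{-q/10}$.
\end{proof}

\subsection{The case $\alpha\le\sqrt{p/m}$}

Here no Byzantine node is needed. Let $\mathcal H_t$ be the event that all histories through round $t$ are good. Let $Z_t^\gamma$ be the density of $\PP^\gamma$ with respect to $\PP^0$ on the first $t$ rounds. By (\ref{ratio}), on $\mathcal H_t$ it equals $1+O(mT/N^3)$ times a product of at most $mRT$ factors $1+\gamma\xi$. By (\ref{square}) and $mRTb^2\le\varepsilon q$,
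\[
\E^0\big[(Z_t^b)^2;\mathcal H_t\big]\le2(1+b^2)^{mRT}\,\E^0Z_t^{b'}\le e^{O(\varepsilon q)}.
\]
The Cauchy--Schwarz inequality and Lemma \ref{rare} now give
\[
\PP^b(\mathcal H_{t-1}\setminus\mathcal H_t)\le\sum_{j=2}^m\E^0\big[Z^b_{t-1}1_{\mathcal H_{t-1}}K_t^b(t\text{-bad}\mid A_{j,t-1})\big]\le m\,e^{O(\varepsilon q)}2^{-q/24},
\]
where $A_{j,t-1}$ is the cell of node $j$. In the same way, (\ref{ideal}) gives $\PP^b(\hat u_T=u_T,\ \mathcal H_T)\le e^{O(\varepsilon q)}2^{-d/4}$. Adding these bounds, we obtain $\PP^b(\hat u_T=u_T)\le1/2$, as required.

\subsection{The case $\alpha>\sqrt{p/m}$}

Now the normal nodes together may reveal the keys too early, and the Byzantine nodes must cancel this information. For a node, a round $t$ and a level $s\ge t$, let
\[
S_{t,s}=\sum_{i\in I_t\setminus I_{t-1}}\xi_s(x_i).
\]
Call a history \emph{regular} if it is good and all its sums satisfy $|S_{t,s}|\le\tau$. We have $|\log(1+b\xi)-b\xi|\le b^2$, $bT^2\tau+RTb^2\le2\varepsilon\alpha$ and $\alpha\ge N^{-1/2}$. So (\ref{ratio}) gives
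\begin{equation}\label{close}
1-\alpha/4\le W^b(h)/W^0(h)\le1+\alpha/4\qquad\text{for every regular }h.
\end{equation}
For a regular history $h$ through round $t-1$, let $\zeta^\gamma(h)$ be the $K_t^\gamma$-probability that its extension is not regular. Put $\zeta^\gamma(h)=0$ if $h$ is not regular.

\begin{lemma}\label{regular}
For every node, every round and $\gamma\in\{0,b\}$, we have $\E^0\zeta^\gamma(h)\le N^{-4}$.
\end{lemma}

\begin{proof}
Fix a node $j$, a round $t$ and a level $s\ge t$, and write $J=I_t\setminus I_{t-1}$. We claim that in $\mathcal E(j,t,0)$, for $|z|\le1/2$,
\begin{equation}\label{mgf}
\E\Big[\prod_{i\in J}\big(1+z\xi_s(x_i)\big)\,;\,|I_t|\le R\Big]\le2 .
\end{equation}
Write the left side as an expectation in the null version, with the factor $\mathcal L$. There $(x,X^{\rm c},J,I_t)$ is independent of $u_{t-1},\dots,u_T$. Expand the product over subsets $J'\subseteq J$. The empty subset contributes at most $1$.

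For the other subsets, expand $\mathcal L$ into monomials. By (\ref{tail}), those of degree above $q$ contribute at most $2^R2^{-q}e^{4V}$. A monomial of $\mathcal L$ has no factor of level $s$ from $x$, because $\beta_s^{t,0}=0$. Suppose that the $2n$ values of $w_s$ in $x$ and $X^{\rm c}$ are distinct. Then each $\chi(u_{s-1},w_{s,i})$ with $i\in J'$ occurs exactly once. As $R+q\le2q$, Lemma \ref{table} applies to the average over $u_{s-1}$. The monomials of degree at most $q$ thus contribute at most $2^RN^{2q}(2^{-d/3}+4n^22^{-d})$. This proves (\ref{mgf}).

If $\tau\le R$, use $1+z\xi\ge e^{z\xi-z^2}$ and take $z=\pm\tau/(2R)$. In $\mathcal E(j,t,0)$, the event $\{|I_t|\le R,\ |S_{t,s}|>\tau\}$ then has probability at most $4e^{-\tau^2/(4R)}=4N^{-9}$. If $\tau>R$, this event is empty.

For a regular $h$ through round $t-1$, (\ref{close}) and (\ref{ratio2}) give
\[
W^0(h)\le2\mathsf P(A_{t-1})\le4\mathsf P^{t,0}(A_{t-1}).
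\]
Let $\mathcal U(h)$ be the set of extensions of $h$ that are good but not regular. Summing over $s$, we get
\[
\E^0\big[1\{h\text{ regular}\}\,K_t^0(\mathcal U(h))\big]\le16TN^{-9}.
\]
By (\ref{ratio}) and (\ref{square}), the sum of $(K_t^b)^2/K_t^0$ over the good children is at most $2(1+b^2)^{RT}\le4$. Hence $K_t^b(\mathcal U(h))\le2K_t^0(\mathcal U(h))^{1/2}$. Together with Lemma \ref{rare}, this gives, for both values of $\gamma$,
\[
\E^0\zeta^\gamma(h)\le2^{-q/12}+8\sqrt T\,N^{-9/2}\le N^{-4}.\qedhere
\]
\end{proof}

We can now describe the attack. Each node is Byzantine independently with probability $\alpha/2$. Define the signed weight
\[
W^*(h)=\frac{W^0(h)-(1-\alpha/2)W^b(h)}{\alpha/2}.
\]
It equals $1$ at the empty history, and its values at the extensions of $h$ sum to $W^*(h)$. By (\ref{close}), $W^*(h)\ge W^0(h)/2>0$ when $h$ is regular.

A Byzantine node ignores its data and generates a fictitious history. From a regular $h$, it moves to an extension $h'$ with probability proportional to $W^*(h')_+$, and sends the corresponding reply. From any other history it moves arbitrarily. This rule uses only $u$, the node's own part of the protocol and the messages it receives.

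Only irregular extensions can have negative weight, and $W^*(h')\ge-2W^b(h')/\alpha$. So for regular $h$,
\[
\sum_{h'}W^*(h')_+\le W^*(h)+\frac2\alpha W^b(h)\zeta^b(h)\le W^*(h)\Big(1+\frac{5\zeta^b(h)}\alpha\Big).
\]
Consider a regular history $h$ through round $T$, and let $\Sigma(h)$ be the sum of $\zeta^b$ over its proper prefixes. A Byzantine node gives $h$ weight at least $W^*(h)e^{-5\Sigma(h)/\alpha}$, and a normal node gives it weight $W^b(h)$. Averaged over the type of the node, the weight is at least $W^0(h)e^{-5\Sigma(h)/\alpha}$.

The types are independent, so these averaged weights multiply over the nodes. Hence the probability that $\hat u_T\ne u_T$ under the attack is at least
\[
\E^0\Big[1\{\hat u_T\neq u_T,\ \text{all histories regular}\}\Big(1-\frac5\alpha\sum_{j=2}^m\Sigma(h_j)\Big)\Big].
\]
By (\ref{ideal}) and Lemma \ref{regular}, this is at least
\[
1-e^{V/2}2^{-d/2}-mTN^{-4}(1+5/\alpha)\ge3/4 .
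\]
By (\ref{sizeB}) and averaging, some fixed $u$ and some fixed $\cB$ with $|\cB|\le\alpha m$ give error probability at least $1/2$.

In both cases, Lemma \ref{geom} gives $\cR_T\ge r_0(c\kappa/\ell^6)^T$ after decreasing $c$. Averaging this with the bound of Section \ref{B1} completes the proof of Theorem \ref{main}.\qed

\section{Proofs of the corollaries}

\begin{proof}[Proof of Corollary \ref{cor1}]
By Theorem \ref{main}, $\cR_T\le\ell^{O(1)}\rho/\sqrt n$ if and only if
\[
\frac{nr_0^2\kappa^{2T}}{\rho^2}=\min\Big\{\Big(\frac{B_T}B\Big)^T,\ \frac{\min\{n,p\}}{\rho^2}\Big(\frac pn\Big)^T\Big\}\le\ell^{O(1)}.
\]
If $n\ge p$, the second entry equals $(n_T/n)^T$. If $n<p$, both it and $(n_T/n)^T$ are at least $p/\rho^2$, which exceeds every fixed power of $\ell$. The claim about $\cR'_T$ follows from Theorem \ref{nodata}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
Here $r_0=1$, and $\kappa$ is of order $\rho\ell^{-4}$. If $\alpha=0$, then $\rho\le n^{-1/2}$. So $(C\ell^3\kappa)^2\le C\rho/\sqrt n$, which gives (1). If $\alpha$ is fixed, Theorem \ref{main} gives
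\[
(c\alpha\ell^{-10})^T\le\cR_T\le C\ell/\sqrt n+(C/\ell)^T\qquad\text{for }T\le\ell.
\]
Since $n=p$ and $\ell$ is of order $\log p$, this gives (2).
\end{proof}

\end{document}
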